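# ForeMult: A Near-Optimal Dual Optimizer for Weakly Convex Problems, Without Tuning the Damping or Dual Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce ForeMult, a dual optimizer that computes Lagrange multipliers by forecasting the next constraint value. Its inputs are the training length, a tolerance unit for each constraint, bounds on the constraint observations, and a loose underestimate of the multiplier scale. It is not told the curvature, the Lipschitz constants or the primal step size.

We analyze it on Lipschitz, weakly convex problems with bounded noise and bounded slack, under an error bound on the constraints. The primal optimizer is plain SGD, with any step size in an explicit range. With high probability, every iterate after a warm-up is feasible within a logarithmic number of tolerance units. The average KKT error is bounded by two terms of the usual SGD form and one term due to constraint noise.

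We then show that, in the worst case over well-conditioned problems, no dual optimizer improves the noise term or the admissible step size by more than logarithmic factors. The bound on the noise term holds even for a dual optimizer that knows the problem. The resulting complexity of Lagrangian SGD for $\epsilon$-KKT iterates is $\tilde\Theta(\epsilon^{-5})$.

## 1 Introduction

Lagrangian training pairs a primal optimizer with a *dual optimizer*, which turns observed constraint values into multipliers. Anonymous (2026) proposed AdaMult and found that one configuration of it competes, on six tasks, with dual optimizers tuned for each task. Its stability guarantee is local and deterministic, and needs damping above a threshold set by the curvature of the Lagrangian. That paper leaves open how to choose the damping automatically. It also leaves open the case of several primal steps per dual update.

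We ask whether its empirical finding can be a theorem. *With the primal pipeline fixed, can one dual optimizer do as well as the best tuned one?*

The obstacle is a trade-off. A dual optimizer that reacts slowly loses the iterate to negative curvature. One that reacts quickly passes minibatch noise on to the model. The right reaction time depends on the product of the curvature and the primal step size, and the dual observes neither.

ForeMult (*Forecast Multipliers*, §3) avoids estimating this product. We show that SGD approaches stationarity whenever the multipliers forecast the constraint values about as well as a suitable moving average does in hindsight. Forecast errors are observable, so the dual can compete with all averaging windows at once.

**Contributions.** The following hold under Assumptions 1–3 and the step-size conditions stated in §3.

1. From a possibly infeasible start, ForeMult keeps its multipliers bounded and its iterates feasible, within tolerance, after a warm-up. It needs no upper bound on the optimal multipliers (Theorem 1).
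2. It satisfies a global stationarity bound for nonsmooth objectives, nonconvex inequalities and smooth equalities. Any number of SGD steps may be taken per dual update, provided their total step size is in the stated range (Theorem 2).
3. Lower bounds against all dual optimizers match these guarantees in the worst case, up to logarithms, for well-conditioned constraints and small tolerances (Theorem 3).

**Related work.** PI control (Stooke et al., 2020; Sohrabi et al., 2024) is locally stable once its gains are large enough and the steps small enough (Ramirez and Lacoste-Julien, 2026). Liu et al. (2026) filter noisy constraint values, with convergence results for convex problems with affine constraints. For stochastic descent–ascent with a bounded dual domain and tuned steps, Lin et al. (2020) prove complexity $O(\epsilon^{-8})$.

Closest to our upper bound are penalty methods for stochastic weakly convex constraints. Yang et al. (2025) obtain $O(\epsilon^{-6})$ with a single loop. Chen et al. (2025) obtain the exponent $\epsilon^{-5}$ with a smoothed penalty and, in the nonsmooth case, a double loop. Both set their parameters from problem constants. The exponent 5 is therefore not new. What is new is attaining it with plain SGD and a dual that does not know those constants, and showing that no dual optimizer improves it. Faster rates are reported with variance-reduced oracles (Tang et al., 2026), which lie outside our model.

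Our proofs borrow moving-average tracking (Wang et al., 2017), fixed-share aggregation (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009) and the Moreau envelope potential (Davis and Drusvyatskiy, 2019). Comparing SGD with its own past iterates follows Shamir and Zhang (2013). Raising a gain to enforce an error schedule comes from funnel control (Ilchmann et al., 2002). Our main lower bound adapts the volume argument behind data-rate theorems (Nair and Evans, 2004).

## 2 Background

We consider

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{s.t.}\quad g(\theta)\le 0,\quad h(\theta)=0, \tag{1}$$

with finite optimal value $f^\star$. Each constraint has a *tolerance unit* $\tau_i>0$. Let $c$ stack the constraints, each divided by its unit.

For a vector $x$, let $x_+$ set its negative inequality entries to zero and keep its equality entries. Norms are Euclidean. Define

$$v(\theta)=\|c(\theta)_+\|,\qquad \mathcal P=\{p:\ p=p_+,\ \|p\|\le1\},\qquad \mathcal L(\theta,\lambda)=f(\theta)+\langle\lambda,c(\theta)\rangle .$$

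Training runs for $N\ge8$ rounds, with $N$ a multiple of 4. In round $t$, the dual optimizer returns $\lambda_t$ and receives one noisy observation $o_t$ of $c(\theta_t)$. The primal takes $K\ge1$ stochastic subgradient steps of size $\eta/K$ on $\mathcal L(\cdot,\lambda_t)$, which produce $\theta_{t+1}$. Thus $\eta$ is the total step size of a round. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Assumption 1 (Weak convexity).** The objective $f$ is $G$-Lipschitz and $\kappa$-weakly convex, meaning that $f+\frac\kappa2\|\cdot\|^2$ is convex, with $\kappa>0$. The map $c$ is $S$-Lipschitz, and $\langle p,c\rangle$ is $M$-weakly convex for every $p\in\mathcal P$.

**Assumption 2 (Error bound).** There is $\sigma>0$ such that $\operatorname{dist}(\theta,\{v\le b\})\le (v(\theta)-b)/\sigma$ whenever $0\le b\le v(\theta)$.

For smooth constraints, Assumption 2 follows from the usual regularity condition $\|\nabla c^\top c_+\|\ge\sigma\|c_+\|$. It rules out infeasible local minima of the violation.

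**Assumption 3 (Bounded noise and slack).** We have $\mathbb E_t o_t=c(\theta_t)$, $\|o_t-c(\theta_t)\|\le B$ and $\|c-c_+\|\le B$. Each stochastic subgradient has conditional mean in $\partial_\theta\mathcal L$ and norm at most $G+S\|\lambda_t\|$.

The observation and the subgradients may share a minibatch. The slack is bounded, for example, when each inequality caps a nonnegative loss.

The analysis uses the constants

$$\Lambda=G/\sigma,\qquad \rho=8(\kappa+20M\Lambda),\qquad \chi=S/\sigma,\qquad \Delta=\max\{f(\theta_0)-f^\star,0\}.$$

They measure the multiplier scale, the curvature, the conditioning and the initial gap. Enlarging $S$ if necessary, we assume $S\ge\max\{\sigma,\rho/G\}$.

As usual in nonsmooth optimization, stationarity is measured at a nearby point. The *KKT error* at tolerance $\delta$ is

$$\mathcal E_\delta(\theta)=\inf_{y,\lambda}\Big\{\rho^2\|\theta-y\|^2+\operatorname{dist}\big(0,\partial_\theta\mathcal L(y,\lambda)\big)^2\Big\}. \tag{2}$$

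The infimum is over $y$ with $v(y)\le\delta$, and over multipliers $\lambda=\lambda_+$ that vanish on the inequalities with $g_i(y)<0$.

## 3 ForeMult

ForeMult chooses the direction of the multiplier by forecasting, and its maximal size by doubling. Let $\Pi(x)=x_+/\max\{1,\|x_+\|\}$ be the projection onto $\mathcal P$.

> **Algorithm ForeMult.**
>
> **Inputs:** the units $\tau_i$, the length $N$, the bound $B$, a bound $b_0\ge v(\theta_0)$, and an initial radius $C_0>0$.
>
> **Initialization:** Set $n_0=\lceil 32B^2\log N\rceil$ and $J=\lceil\log_2N\rceil$. For $0\le j\le J$, set $n_j=2^jn_0$, $\xi_0^j=0$ and $\pi_0^j=1/(J+1)$. Set $k_0=0$ and $b_t=b_0\max\{1-4t/N,0\}$.
>
> **Round $t$:**
>
> ① *Return* $\lambda_t=C_tp_t$, where $C_t=2^{k_t}C_0$, $\;p_t=\sum_j\pi_t^jp_t^j$ and $p_t^j=\Pi(\xi_t^j)$.
>
> ② *Average:* $\xi_{t+1}^j=\xi_t^j+(o_t-\xi_t^j)/\min\{t+1,n_j\}$.
>
> ③ *Reweight:* with probabilities $\tilde\pi^j\propto\pi_t^j\exp\!\big(-\|p_t^j-o_t\|^2/(50B^2)\big)$, set $\pi_{t+1}^j=(1-\tfrac1N)\tilde\pi^j+\tfrac1{N(J+1)}$.
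>
> ④ *Rescale:* if $t+1\ge n_0$, set $k_{t+1}=\max\big\{k_t,\ \lfloor(\|(\xi_{t+1}^0)_+\|-b_{t+1})/5\rfloor\big\}$. Otherwise set $k_{t+1}=0$.

Each average in ② is a dual ascent with a leak, and the leak supplies the damping. Step ③ chooses among the leaks. Step ④ doubles the radius each time the violation exceeds the schedule $b_t$ by five more units.

**Computational cost.** ForeMult stores $O(\log N)$ numbers per constraint and needs no additional passes through the model.

**Defaults.** None of $\eta,K,\kappa,M,G,S,\sigma$ is an input. The radius $C_0$ should be tiny. Its value affects the guarantees only through the tolerance

$$\delta=5k^\star+5,\qquad k^\star=\lceil\log_2(8\Lambda/C_0)\rceil . \tag{3}$$

### 3.1 Stability

**Setting.** Assumptions 1–3 hold, $C_0\le\Lambda$ and $\max\{b_0,\delta\}\le B$. For a small absolute constant $\alpha_0>0$, the primal step size satisfies

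$$\frac1N\max\Big\{\frac{b_0}{G\sigma},\frac{8\log B}{\rho}\Big\}\ \le\ \eta\ \le\ \frac{\alpha_0}{\chi^4GSB^2\log N}. \tag{4}$$

The left inequality asks only that training be long enough. The symbol $\lesssim$ hides absolute constants.

**Theorem 1 (Feasibility and bounded multipliers).** *In this setting there is an event $\mathcal G$, of probability at least $1-1/N$, on which*

$$\|\lambda_t\|\le16\Lambda\qquad\text{and}\qquad v(\theta_t)\le b_t+\delta-2\qquad\text{for all }t\le N .$$

*In particular, every iterate from round $N/4$ on, including the last, is feasible within $\delta$ units. Proof.* See Appendix A.2.

**Theorem 2 (Stationarity).** *In the same setting,*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac2N\sum_{t=N/2}^{N-1}\mathcal E_\delta(\theta_t)\Big]\ \lesssim\ \frac{\Delta+\Lambda B}{\eta N}+\eta\rho\chi^2G^2+\eta\rho^2\Lambda B^2 . \tag{5}$$

*Proof.* See Appendix A.3.

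The first two terms have the form of the bound for SGD on weakly convex objectives (Davis and Drusvyatskiy, 2019). The third is the cost of learning about the constraints from noisy values.

### 3.2 Transferability

ForeMult sees only normalized values. Rescaling a constraint together with its unit therefore leaves the primal iterates unchanged. Rescaling the objective, with the inverse rescaling of $\eta$, preserves Eq. (4) and changes $\delta$ only logarithmically, as long as $C_0\le\Lambda$.

It remains to ask how much tuning could gain. In the next theorem, a dual optimizer is *any* randomized rule that maps $o_0,\dots,o_t$ to $\lambda_t$. It may know $\eta$, $N$ and every constant.

**Theorem 3 (Limits of tuned dual optimizers).** *Fix $G,\sigma,\kappa,B,\delta,\eta>0$, let $K=1$, and put $B_*^2=B^2/(2\log(200N))$. Each problem below satisfies Assumptions 1–3 with one linear equality, $M=0$, $S\le2\sigma$ and a feasible start. There is an absolute constant $\alpha_1>0$ for which the following hold.*

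*(a) Suppose $900\,\delta\kappa\Lambda\le G^2$, $\eta\kappa\le1/10$ and $\alpha_1\eta\kappa N\ge\log(1/(\eta\kappa))$. There is a problem in $\mathbb R^3$ on which every dual optimizer, even one that knows the problem, satisfies with probability at least $0.9$*

$$\frac2N\sum_{t=N/2}^{N-1}\mathcal E_\delta(\theta_t)\ \ge\ \alpha_1\min\Big\{\frac{\eta\kappa^2\Lambda B_*^2}{\delta},\ \kappa\Lambda\delta\Big\}.$$

*(b) Suppose $\eta\ge200\,\delta^3/(G\sigma B_*^2)$ and $\eta N\ge2\delta/(G\sigma)$. There are two problems such that every dual optimizer, on one of them, has $\max_{t\le N}v(\theta_t)>\delta$ with probability at least $1/3$.*

*(c) Suppose $\epsilon^2\le\min\{G^2/4,\kappa\Delta\}$ and $\eta N\le\Delta/(8\epsilon^2)$. There is a problem with initial gap $\Delta$ on which $\mathcal E_\delta(\theta_t)\ge4\epsilon^2$ for every dual optimizer and every $t\le N$.*

*Proof.* See Appendix A.4.

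In the range of Eq. (4), part (a) matches the third term of Eq. (5) within a factor $O(\delta\log N)$, and $\delta$ is logarithmic by Eq. (3). For bounded $\chi$, part (b) matches the upper limit in Eq. (4) within logarithms; compare it with Theorem 1 at $b_0=0$. Part (c) matches the first term of Eq. (5) when $\Delta\ge\Lambda B$. The second term is dominated by the third for small tolerance units.

**Corollary 1 (Complexity).** *Fix the constants of Assumptions 1–3 in raw units, with $S\ge 2\sigma$, and fix $\Delta>0$, an initial violation bound at most $B$, and an initial radius at most $\Lambda$. Ask for average KKT error at most $\epsilon^2$ over the second half of training, at raw tolerance $\epsilon$, with probability at least $1/2$. As $\epsilon\to0$, ForeMult achieves this in $N=O(\epsilon^{-5}\log(1/\epsilon))$ rounds with a suitable $\eta$. With $K=1$ and $\eta\le1/(10\kappa)$, any dual optimizer needs $N=\tilde\Omega(\epsilon^{-5})$ to achieve it across the class.*

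*Proof.* See Appendix A.5.

## 4 Conclusion

For weakly convex problems trained with SGD, the damping can be chosen from the dual side alone. On well-conditioned problems with small tolerances, tuning the dual optimizer improves the worst-case guarantee by at most logarithmic factors.

The analysis does not cover Adam, ReLU networks, surrogate constraint gradients or exact inner minimization. ForeMult couples the constraints through a Euclidean norm, so $B$ can grow with their number. We have not optimized the constants or the dependence on $\chi$, and we report no experiments.

## Appendix A: Proofs and Theoretical Results

### A.1 Preliminaries

In Appendices A.1–A.3 we analyze the *capped run*, which uses $C_t=2^{\min\{k_t,k^\star\}}C_0<16\Lambda$. We will show that $k_t\le k^\star$ on $\mathcal G$, so the capped and true runs agree there.

Write $f_t,c_t,v_t$ for values at $\theta_t$, and set

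$$\bar G=17\chi G,\qquad \omega=\eta S\bar G,\qquad L=4\log N .$$

Since $G+16\Lambda S\le\bar G$, we have $\|\theta_{t+1}-\theta_t\|\le\eta\bar G$ and $\|c_{t+1}-c_t\|\le\omega$. Also $n_0\ge8B^2L$. Eq. (4) and $\rho\le GS$ give $\eta\rho n_0\le1$.

Let $\operatorname{hub}(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-\frac12$ for $r\ge1$. Define

$$u(p,x)=\langle p,x\rangle-\tfrac12\|p\|^2,\qquad H(x)=\max_{p\in\mathcal P}u(p,x)=\operatorname{hub}(\|x_+\|).$$

The function $H$ is convex and 1-Lipschitz. Its gradient is $\Pi$, which is 1-Lipschitz. We use the identities

$$u(\Pi(x),x')=H(x)+\langle\nabla H(x),x'-x\rangle, \tag{6}$$

$$\mathcal L(y,\lambda_t)-\mathcal L(\theta_t,\lambda_t)=f(y)-f_t+C_t\big[u(p_t,c(y))-u(p_t,c_t)\big]. \tag{7}$$

Assumption 2 and the Lipschitz bound on $f$ give

$$f\ge f^\star-\Lambda v. \tag{8}$$

**Lemma 1 (One primal round).** *For any $y$ determined before round $t$,*

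$$\mathbb E_t\|\theta_{t+1}-y\|^2\le\big(1+\tfrac{\eta\rho}4\big)\|\theta_t-y\|^2+2\eta\big[\mathcal L(y,\lambda_t)-\mathcal L(\theta_t,\lambda_t)\big]+4\eta^2\bar G^2 .$$

*Proof.* The function $\ell=\mathcal L(\cdot,\lambda_t)$ is $\bar G$-Lipschitz and $(\rho/8)$-weakly convex. An inner step from $x$ therefore increases the expected squared distance to $y$ by at most

$$\tfrac{2\eta}K\big[\ell(y)-\ell(x)+\tfrac\rho{16}\|x-y\|^2\big]+\tfrac{\eta^2}{K^2}\bar G^2 .$$

Every inner iterate satisfies $\ell(x)\ge\ell(\theta_t)-\eta\bar G^2$ and $\|x-y\|^2\le2\|\theta_t-y\|^2+2\eta^2\bar G^2$. Sum over the $K$ steps and use $\eta\rho\le1$. ∎

**Lemma 2 (The mixture competes with every window).** *If $v_t\le2B$ on an interval $I$ of rounds, then for every $j$,*

$$\sum_{t\in I}\big[u(p_t^j,o_t)-u(p_t,o_t)\big]\le4n_0 .$$

*Proof.* On $I$ we have $\|o_t\|\le4B$, so $\|p-o_t\|\le5B$ on $\mathcal P$. Hence $p\mapsto\exp(-\|p-o_t\|^2/(50B^2))$ is concave on $\mathcal P$. The normalizer in ③ is thus at most the value of this function at $p_t$, which gives

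$$\pi_{t+1}^j\ge\big(1-\tfrac1N\big)\pi_t^j\exp\!\Big(\frac{u(p_t^j,o_t)-u(p_t,o_t)}{25B^2}\Big).$$

All weights lie in $[1/(N(J+1)),1]$, and $(1-1/N)^N\ge1/4$. Multiplying over $I$ bounds the sum by $25B^2\log(4N(J+1))\le25B^2L\le4n_0$. ∎

We use one concentration inequality (Pinelis,1994, Thm. 3.5). Martingale differences in a Euclidean space with $\|X_s\|\le r_s$ satisfy

$$\Pr\Big(\Big\|\sum_s X_s\Big\|>\sqrt{2L\textstyle\sum_s r_s^2}\Big)\le2e^{-L}. \tag{9}$$

### A.2 Feasibility and Bounded Multipliers (Theorem 1)

**Proof idea.** While $k_t<k^\star$, the doubling rule itself bounds the violation. Once $k_t=k^\star$, the multipliers overpower the objective, and the rule never fires again.

*Proof of Theorem 1.* Let $a=10^{-3}$, and let $n=n_j$ be the smallest window with $\sqrt{n_0/n}\le a/\chi$. For small $\alpha_0$ this window exists, because Eq. (4) and $\rho\le GS$ imply $N\ge\chi^4/\alpha_0$. Since $n\le2\chi^2n_0/a^2$, Eq. (4) also gives

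$$\omega n\le a/\chi . \tag{10}$$

The schedule drops by at most $4b_0/N\le4\eta G\sigma\le\omega$ per round.

Put $\beta_t=b_t+\delta-3$. Let $y_t$ be a measurably chosen nearest point to $\theta_t$ in $\{v\le\beta_t\}$, and let $d_t=\|\theta_t-y_t\|$.

*The event $\mathcal G$.* For $t\ge1$, the average $\xi_t^i$ is a convex combination of past observations. By induction, its weights are at most $1/\min\{t,n_i\}$ and its mean age is at most $n_i$. By Eq. (9), each of the following fails with probability at most $2N^{-4}$.

(i) For given $i$ and $1\le t\le N$,

$$\|\xi_t^i-c_t\|\le\tfrac12\sqrt{n_0/\min\{t,n_i\}}+\omega n_i .$$

(ii) For a given block $I=[t,t+n)\subset[0,N)$,

$$\Big|\sum_{s\in I}\langle p_s-p_s^j,o_s-c_s\rangle\Big|\le\sqrt{nn_0}.$$

(iii) For a given block with $d_t\ge1/(4S)$, the martingale part of $\|\theta_{t+n}-y_t\|^2-d_t^2$ is at most $8d_t\eta\bar G\sqrt{2nL}$.

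For (iii), note that the iterate moves by at most $a/(\chi S)\le d_t$ within a block. Hence $\|\theta_s-y_t\|\le2d_t$, and its square changes by at most $4d_t\eta\bar G$ per round.

Let $\mathcal G$ be the event that all these bounds hold. There are at most $(J+3)N\le N^2$ of them, so $\Pr(\mathcal G)\ge1-1/N$. We work on $\mathcal G$.

*Before the radius is large enough.* For $t<n_0$ we have $k_t=0$ and $v_t\le b_t+2\omega n_0\le b_t+1$. For $t\ge n_0$, (i) gives

$$\big|\,\|(\xi_t^0)_+\|-v_t\,\big|\le1. \tag{11}$$

So $k_t<k^\star$ implies $v_t\le b_t+5k^\star+1$. If $k_t<k^\star$ throughout, we are done. Otherwise, let $t_0$ be the first round with $k_{t_0}\ge k^\star$. Then $v_{t_0}\le b_{t_0}+5k^\star+2=\beta_{t_0}$, so $d_{t_0}=0$.

*Trapping.* We claim that $d_t\le1/(2S)$ at the times $t=t_0,t_0+n,\dots$, and that $d_t\le1/S$ in between.

By Assumption 2, the set $\{v\le\beta_t\}$ recedes by at most $4\eta G$ per round. Within a block, $d_t$ therefore grows by at most $2n\eta\bar G\le2a/S$. It suffices to prove $d_{t+n}\le d_t$ when $d=d_t\in[1/(4S),1/(2S)]$.

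On such a block $I$ we have $v_s\le\beta_s+1\le2B$, so Lemma 2 applies. By Eq. (6),

$$u(p_s^j,c_s)\ge H(c_s)-2\|\xi_s^j-c_s\| .$$

By (i), together with $\|\xi_0^j-c_0\|\le2B\le\frac12\sqrt{n_0}$,

$$2\sum_{s\in I}\|\xi_s^j-c_s\|\le3\sqrt{nn_0}+2\omega n^2 .$$

Combining these with (ii) and Lemma 2 gives

$$\frac1n\sum_{s\in I}u(p_s,c_s)\ \ge\ H(c_t)-\frac{4n_0}n-4\sqrt{\frac{n_0}n}-3\omega n\ \ge\ H(c_t)-44a\sigma d .$$

The last step uses Eq. (10) and $\sigma d\ge1/(4\chi)$.

Since $\beta_t\ge1$, Assumption 2 gives $H(c_t)-H(c(y_t))\ge v_t-\beta_t\ge\sigma d$. On the block, $C_s$ is constant and $C_s\sigma\ge8G$. Eq. (7) now yields

$$\frac1n\sum_{s\in I}\big[\mathcal L(y_t,\lambda_s)-\mathcal L(\theta_s,\lambda_s)\big]\le2Gd-8(1-44a)Gd\le-5Gd .$$

Sum Lemma 1 over the block with $y=y_t$. In units of $n\eta Gd$, the contributions are at most:

- $-10$ from the Lagrangian difference;
- $1$ from the curvature term, as $\rho d\le G$;
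- $272a$ from the term $4\eta^2\bar G^2$, by Eq. (10);
- $68a$ from the martingale, by (iii).

Hence $\|\theta_{t+n}-y_t\|^2\le d^2-8n\eta Gd$, and so $\|\theta_{t+n}-y_t\|\le d-4n\eta G$. This offsets the motion of the level set, so $d_{t+n}\le d$. The claim follows.

*Conclusion.* For $t\ge t_0$ we have $v_t\le\beta_t+Sd_t\le b_t+5k^\star+3$. By Eq. (11), $\|(\xi_t^0)_+\|-b_t<5(k^\star+1)$. Thus $k_t=k^\star$ for all $t\ge t_0$, and the cap is never used. ∎

### A.3 Stationarity (Theorem 2)

**Proof idea.** We define a gap between the multiplier played and the best response to the recent past. Forecasting keeps this gap small on average (Lemma 3). Comparing SGD with its own past iterates then shows that it moves slowly (Lemma 4). Together, these force a Moreau envelope to decrease unless the iterate is near a KKT point.

Let $T$ be the first round with $v_t>b_t+\delta-2$, or $N$ if there is none. Then $T$ is a stopping time, $v_t\le2B$ for $t<T$, and $T=N$ on $\mathcal G$. All sums over $t$ below run over $t<T$.

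Since $1/n_J\le\eta\rho\le1/n_0$, we can choose a new index $j$ with $\gamma=1/n_j\in[\eta\rho,2\eta\rho]$. This choice is made only in the analysis. Let $\nu=\gamma/2$.

For any sequence $x_t$, define $\bar x_0=x_0$ and $\bar x_{t+1}=(1-\nu)\bar x_t+\nu x_t$. Then $\bar x_t=\sum_sw_{t,s}x_s$ for probability weights $w_{t,s}$. Set

$$R_t=\bar f_t-f_t+C_t\big[H(\bar c_t)-u(p_t,c_t)\big],\qquad Q_t=\sum_sw_{t,s}\|\theta_t-\theta_s\|^2 .$$

**Lemma 3 (Hindsight gap).**

$$\mathbb E\sum_tR_t\lesssim\frac{\Delta+\Lambda B}{\eta\rho}+N\eta\rho\Lambda B^2 .$$

*Proof. The objective.* By Eq. (8),

$$\sum_t(\bar f_t-f_t)=\frac{f_0-\bar f_T}\nu\le\frac{\Delta+2\Lambda B}\nu .$$

*The mixture.* Apply Lemma 2 on each interval where $C_t$ is constant. The distinct radii sum to at most $32\Lambda$. Moreover, $u$ is affine in its second argument and $\mathbb E_to_t=c_t$. Therefore

$$\mathbb E\sum_tC_t\big[u(p_t^j,c_t)-u(p_t,c_t)\big]\le128\Lambda n_0\lesssim\Lambda/\gamma .$$

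*The chosen window.* It remains to bound $X_t=H(\bar c_t)-u(p_t^j,c_t)$. The first $1/\gamma$ rounds contribute $O(\Lambda B/\gamma)$, because $X_t\le7B$.

For later rounds, write $\xi_t=\xi_t^j$, so that $\xi_{t+1}=\xi_t+\gamma(o_t-\xi_t)$ and $\|o_t-\xi_t\|\le8B$. Eq. (6) and the smoothness of $H$ give

$$H(\xi_t)-u(p_t^j,c_t)\le\frac{H(\xi_t)-\mathbb E_tH(\xi_{t+1})}\gamma+32\gamma B^2. \tag{12}$$

To compare the noisy average $\xi_t$ with the exact average $\bar c_t$, introduce $\zeta_t=2\bar c_t-\xi_t$. Substituting the two recursions gives

$$\zeta_{t+1}=(1-\nu)\zeta_t+\nu\xi_t-\gamma(o_t-c_t).$$

The last term has conditional mean zero. By smoothness and convexity,

$$\mathbb E_tH(\zeta_{t+1})\le(1-\nu)H(\zeta_t)+\nu H(\xi_t)+\tfrac12\gamma^2B^2 .$$

Since $\bar c_t$ is the midpoint of $\xi_t$ and $\zeta_t$,

$$H(\bar c_t)-H(\xi_t)\le\frac{H(\zeta_t)-H(\xi_t)}2\le\frac{H(\zeta_t)-\mathbb E_tH(\zeta_{t+1})}\gamma+\frac{\gamma B^2}2. \tag{13}$$

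Let $Y_t=H(\xi_t)+H(\zeta_t)\ge0$. Adding Eqs. (12) and (13) gives

$$X_t\le\frac{Y_t-\mathbb E_tY_{t+1}}\gamma+33\gamma B^2 .$$

We have $Y_t\le14B$ for $t<T$, and $C_t$ is nondecreasing and known before round $t$. Summation by parts gives $\sum_tC_t(Y_t-Y_{t+1})\le16\Lambda\cdot14B$. Adding the three parts and using $\gamma\in[\eta\rho,2\eta\rho]$ proves the lemma. ∎

**Lemma 4 (The primal moves slowly).**

$$\rho\,\mathbb E\sum_tQ_t\le8\,\mathbb E\sum_tR_t+20N\eta\bar G^2 .$$

*Proof.* By definition,

$$Q_{t+1}=(1-\nu)\sum_sw_{t,s}\|\theta_{t+1}-\theta_s\|^2+\nu\|\theta_{t+1}-\theta_t\|^2 .$$

Apply Lemma 1 with $y=\theta_s$ and average with the weights $w_{t,s}$. By Eq. (7), the averaged Lagrangian difference is

$$\bar f_t-f_t+C_t\big[u(p_t,\bar c_t)-u(p_t,c_t)\big]\le R_t .$$

Now use $1/(1-\nu)\ge1+\nu$, $\;\nu\le\frac12$ and $\eta\rho/4\le\nu/2$:

$$(1+\nu)\,\mathbb E_tQ_{t+1}\le(1+\tfrac\nu2)Q_t+2\eta R_t+5\eta^2\bar G^2 .$$

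Sum over $t<T$, using $Q_0=0$ and $\nu\ge\eta\rho/2$. ∎

*Proof of Theorem 2. The potential.* Let $\hat\beta_t=\bar b_t+\delta-2$. This sequence is nonincreasing, and $\bar b_t\ge b_t$. Define

$$\Psi_t(x)=C_tH(x)+4\Lambda\operatorname{hub}(\|x_+\|-\hat\beta_t),\qquad \Phi_t=f+\Psi_t\circ c .$$

Each term of $\Psi_t$ is a Huber function of the distance to a convex set. So $\Psi_t$ is convex with Lipschitz gradient. That gradient is a nonnegative multiple of $x_+$ and lies in $20\Lambda\mathcal P$. Writing $\Psi_t$ as the supremum of its tangents shows that $\Phi_t$ is $(\rho/8)$-weakly convex.

Let $z_t$ be the minimizer in

$$e_t=\min_z\Big\{\Phi_t(z)+\frac\rho2\|z-\theta_t\|^2\Big\},$$

and let $D_t=\|z_t-\theta_t\|$. Eq. (8) gives $e_t\ge f^\star-2\Lambda B$. Also $e_0\le f_0+\Lambda B$.

*The proximal point is nearly feasible.* We claim that $v(z_t)\le\hat\beta_t+1$ for $t<T$. Suppose not. Then $\Psi_t(c(z_t))\ge\Psi_t(c_t)$, so $\frac\rho2D_t^2\le GD_t$ and $\rho D_t\le2G$.

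By Assumption 2, for small $r>0$ we can lower $v$ by $r$ while moving at most $r/\sigma$ from $z_t$. This changes the minimized function by at most

$$3Gr/\sigma-4\Lambda r+O(r^2)<0,$$

a contradiction.

*The proximal point is nearly KKT.* Let $\lambda=\nabla\Psi_t(c(z_t))$. It vanishes on the inequalities with $g_i(z_t)<0$. Minimality of $z_t$ and smoothness of $\Psi_t$ imply

$$\mathcal L(z,\lambda)\ge\mathcal L(z_t,\lambda)+\rho\langle\theta_t-z_t,z-z_t\rangle-O(\|z-z_t\|^2).$$

Thus $\rho(\theta_t-z_t)\in\partial_\theta\mathcal L(z_t,\lambda)$. For $t\ge N/2$, Eq. (4) gives $\bar b_t\le B(1-\nu)^{N/4}\le1$, so $v(z_t)\le\delta$. Therefore

$$\mathcal E_\delta(\theta_t)\le2\rho^2D_t^2\qquad\text{for }N/2\le t<T. \tag{14}$$

*Comparison with the past.* Let $V_t=\sum_sw_{t,s}\|\theta_s-\bar\theta_t\|^2$ and $\lambda'=\nabla\Psi_t(c(\bar\theta_t))$. Convexity of $\Psi_t$, followed by weak convexity of $\mathcal L(\cdot,\lambda')$, gives

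$$\Phi_t(\bar\theta_t)\le\mathcal L(\bar\theta_t,\lambda')-\langle\lambda',\bar c_t\rangle+\Psi_t(\bar c_t)\le\bar f_t+\Psi_t(\bar c_t)+\tfrac\rho{16}V_t .$$

For $t<T$, convexity gives $\|(\bar c_t)_+\|\le\hat\beta_t$, so $\Psi_t(\bar c_t)=C_tH(\bar c_t)$. Since $Q_t=V_t+\|\theta_t-\bar\theta_t\|^2$,

$$e_t\le\bar f_t+C_tH(\bar c_t)+\tfrac\rho2Q_t .$$

Together with Eq. (7), this yields

$$\mathcal L(z_t,\lambda_t)-\mathcal L(\theta_t,\lambda_t)\le\Phi_t(z_t)-f_t-C_tu(p_t,c_t)\le R_t+\tfrac\rho2Q_t-\tfrac\rho2D_t^2. \tag{15}$$

*Descent.* We have $e_{t+1}\le\Phi_{t+1}(z_t)+\frac\rho2\|\theta_{t+1}-z_t\|^2$. Since $v(z_t)\le2B$,

$$\sum_t\big[\Phi_{t+1}(z_t)-\Phi_t(z_t)\big]\le2B\cdot16\Lambda+4\Lambda b_0\le36\Lambda B .$$

Apply Lemma 1 with $y=z_t$, insert Eq. (15), and sum:

$$\tfrac38\eta\rho^2\,\mathbb E\sum_tD_t^2\le\Delta+39\Lambda B+\eta\rho\,\mathbb E\sum_t\big(R_t+\tfrac\rho2Q_t\big)+2N\rho\eta^2\bar G^2 .$$

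Insert Lemmas 3 and 4 and divide by $\eta N$. Eq. (14) then gives Eq. (5). ∎

### A.4 Limits of Tuned Dual Optimizers (Theorem 3)

In (a) and (b), the observation noise is i.i.d. $\mathcal N(0,B_*^2)$, clipped to $[-B,B]$. Some observation is clipped with probability at most $0.01$. We therefore analyze unclipped noise and adjust the final probabilities by $0.01$. Throughout, $\rho=8\kappa$.

**Proof idea for (a).** We build a problem in which being near a KKT point reveals an unstable coordinate to the dual. Uncertainty about that coordinate grows at rate $\eta\kappa$. Observations of a nearly known coordinate carry too little information to offset this growth.

*Proof of Theorem 3(a). The problem.* Let $w=5\sqrt{\delta\Lambda/\kappa}$ and $\phi=4\kappa w/\Lambda$. Then $\kappa w\le G/6$, $\;\phi\le2\sigma/3$ and $\delta/\phi=w/100$.

Let $m_r$ be the function with $m_r(0)=0$ whose derivative clips its argument to $[-r,r]$. Put $F=\kappa(m_{3w}-2m_w)$. For $\theta=(x,s,y)$, define

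$$f(\theta)=\tfrac G2|x|+F(s)+\kappa\,m_w(y),\qquad c(\theta)=\sigma x+\phi(2s+y).$$

The function $F$ satisfies $|F''|\le\kappa$ and $|F'(s)|\le\kappa\min\{|s|,w\}$. It has $F''=-\kappa$ on $(-w,w)$, and $F'(s)=\kappa w\operatorname{sign}(s)$ for $|s|\ge3w$.

Start at $\theta_0=0$. The only gradient noise is i.i.d. uniform on $[-\kappa w,\kappa w]$, in the coordinate $s$. On the feasible set,

$$F(s)+\kappa m_w(y)\ge\kappa\big(m_w(2s)-m_w(s)\big)-\kappa w|2s+y|\ge-\tfrac G4|x| .$$

Hence $f^\star=0$, and Assumptions 1–3 hold.

*A small error reveals $s$.* We claim that

$$\mathcal E_\delta(\theta)<(\kappa w/100)^2\quad\Longrightarrow\quad |s|<w\ \text{ and }\ |s+2y|\le6\sqrt{\mathcal E_\delta(\theta)}/\kappa. \tag{16}$$

Take a point $(x',s',y')$ and a multiplier $\lambda$ that give the value $e^2<(\kappa w/100)^2$ in Eq. (2). Two components of the residual are

$$r_s=F'(s')+2\phi\lambda,\qquad r_y=\kappa m_w'(y')+\phi\lambda .$$

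The bound $|r_s|\le e$ forces $\sigma|\lambda|\le G/4$. If $x'\ne0$, the $x$-component of the residual would be at least $G/4>e$ in absolute value. So $x'=0$, and feasibility within $\delta$ gives $|2s'+y'|\le w/100$. Consequently,

$$\frac{3e}\kappa\ge\frac{|2r_y-r_s|}\kappa\ge2\min\{2|s'|,w\}-\frac w{50}-\min\{|s'|,w\}\ge\min\{|s'|,w\}-\frac w{50}.$$

Thus $|s'|\le w/20$ and $|y'|<w$. In this region $2r_y-r_s=\kappa(s'+2y')$, so $|s'+2y'|\le3e/\kappa$. The point $\theta$ is within $e/\kappa$ of $(x',s',y')$. Letting $e^2$ approach $\mathcal E_\delta(\theta)$ proves Eq. (16).

*What the dual can know.* Condition on the dual's random seed and on the observations before round $N/2$. Condition also on all gradient noise except that of round $N/2-1$. Then $s_{N/2}$ is uniform on an interval $I_{N/2}$ of length $2\eta\kappa w$.

For $t\ge N/2$, the observations before round $t$ determine $x_t$ and $y_t$. They also determine an increasing map $s_{N/2}\mapsto s_t$, whose image is an interval $I_t$.

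Consider the gap between two trajectories under the same multipliers. A gap below $6w$ grows by a factor at most $1.1$ in one round. A gap of at least $6w$ does not grow, because $F'$ is then maximal at the upper point or minimal at the lower one. Hence $|I_t|\le7w$.

Let $\hat s_t$ be the point of $I_t$ nearest to $-2y_t$. It is determined by past observations. By Eq. (16),

$$|s_t-\hat s_t|\le\min\{7w,|s_t+2y_t|\}\le700\sqrt{\mathcal E_\delta(\theta_t)}/\kappa. \tag{17}$$

Let $P$ be the conditional law of the run. Let $P'$ be the law obtained when, for $t\ge N/2$, the mean of $o_t$ is computed with $\hat s_t$ in place of $s_t$. Under $P'$, the observations are independent of $s_{N/2}$. Let $A$ be the event that the inequality in (a) fails.

*The event is unlikely under $P'$.* On $A$, the average error is below $\alpha_1\kappa\Lambda\delta=\alpha_1(\kappa w)^2/25$. For small $\alpha_1$, Eq. (16) then gives $|s_t|<w$ in at least 90% of the last $N/2$ rounds.

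On $[0,0.1]$ we have $\log(1+r)\ge r/2$ and $\log(1-r)\ge-2r$. So, almost surely on $A$,

$$\frac{\partial s_N}{\partial s_{N/2}}=\prod_{t=N/2}^{N-1}\big(1-\eta F''(s_t)\big)\ge e^{\eta\kappa N/8},$$

where the derivative is taken at fixed observations. Under $P'$, its mean given the observations is $|I_N|/|I_{N/2}|\le4/(\eta\kappa)$. Markov's inequality gives

$$P'(A)\le\frac4{\eta\kappa}e^{-\eta\kappa N/8}.$$

*Change of measure.* Put $a_t=2\phi(s_t-\hat s_t)/B_*$. Under $P$,

$$\frac{dP}{dP'}=Z\exp\Big(\sum_ta_t^2\Big),\qquad Z=\exp\sum_t\big(a_t\varepsilon_t-\tfrac12a_t^2\big),$$

where the $\varepsilon_t$ are the standardized observation noises and the sums run over $N/2\le t<N$. The variable $Z$ has mean 1, so $P(Z>100)\le0.01$.

On $A$, Eq. (17) and $\phi^2=400\kappa\delta/\Lambda$ give $\sum_ta_t^2\lesssim\alpha_1\eta\kappa N$. For small $\alpha_1$, this sum is at most $\eta\kappa N/16$. Therefore

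$$P(A)\le0.01+\frac{400}{\eta\kappa}e^{-\eta\kappa N/16}\le0.02,$$

where the last step uses $\alpha_1\eta\kappa N\ge\log(1/(\eta\kappa))$. Removing the conditioning and restoring the clipping proves (a). ∎

*Proof of Theorem 3(b).* Take $f^\pm(x)=\pm Gx$, $\;c(x)=\sigma x$ and $x_0=0$, with exact gradients. Let $n=\lceil2\delta/(\eta G\sigma)\rceil\le N$.

Given the same seed and observations, the two runs use the same multipliers. Their constraint values at round $t$ then differ by $2t\eta G\sigma$. At $t=n$ this is at least $4\delta$, so no seed and observation sequence makes both runs feasible within $\delta$.

The Kullback–Leibler divergence between the two laws of the seed and $o_0,\dots,o_{n-1}$ is

$$\sum_{t<n}\frac{(2t\eta G\sigma)^2}{2B_*^2}\le\frac{16\delta^3}{\eta G\sigma B_*^2}\le0.08 .$$

By Pinsker's inequality, their total variation distance is at most $0.2$. One of the two runs therefore has $v(\theta_n)>\delta$ with probability at least $0.4$. With clipping, this probability is at least $0.39$. ∎

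*Proof of Theorem 3(c).* Take $f(x,y)=\max\{-2\epsilon x,-\Delta\}$, $\;c(x,y)=\sigma y$ and $\theta_0=0$, with exact gradients. Whatever the multipliers, $x_t=2\epsilon\eta t\le\Delta/(4\epsilon)$.

Every point with $x<\Delta/(2\epsilon)$ has residual at least $2\epsilon$. Every other point is at distance at least $\Delta/(4\epsilon)$ from $\theta_t$, and $\rho^2\Delta^2/(16\epsilon^2)\ge4\epsilon^2$. ∎

### A.5 Complexity (Corollary 1)

Give all constraints the unit $\tau$. As $\tau$ varies, $\Lambda$ scales as $\tau$, while $B,S,\sigma,M,b_0$ scale as $1/\tau$. So $\rho$, $\chi$ and $\Lambda B$ stay fixed. With the initial radius fixed in raw units, the tolerance $\delta$ of Eq. (3) also stays fixed.

*Upper bound.* Choose $\tau=\epsilon/\delta$. For small $\epsilon$, the requirements $\delta\le B$ and $\rho\le GS$ hold. The upper limit in Eq. (4) is of order $\epsilon^3/\log N$. The right side of Eq. (5) is of order $1/(\eta N)+\eta/\epsilon$.

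Take $\eta$ at that upper limit, and take $N$ to be a large multiple of $\epsilon^{-5}\log(1/\epsilon)$. Theorems 1 and 2 with Markov's inequality give the claim.

*Lower bound.* Apply Theorem 3 in raw units, with $\delta=\epsilon$. Its bounds persist when $\rho\ge8\kappa$, since $\mathcal E_\delta$ is nondecreasing in $\rho$.

Part (c) forces $\eta N=\Omega(\epsilon^{-2})$. If $\eta\le\epsilon^3$, this already gives $N=\Omega(\epsilon^{-5})$. Otherwise, the hypotheses of part (a) hold for small $\epsilon$, and it forces $\eta=O(\epsilon^3\log N)$. In both cases $N\log N=\Omega(\epsilon^{-5})$. ∎
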